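# Identifying Optimal Treatment Regimes with Survival Data under Imperfect Compliance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Right censoring and unmeasured confounding both obstruct the identification of optimal treatment regimes (OTR). Cui, Guo, Li, Tanser and Xiang showed that a criterion weighted by a binary instrumental variable (IV) identifies the OTR in any policy class. Their result requires a valid IV, conditionally independent censoring, positivity, and no unmeasured common effect modifier, and its proof invokes an earlier theorem for uncensored outcomes. We prove the whole result directly, in four displayed formulas, whenever the criterion is well defined and finite. The idea is to subtract the conditional average effect of treatment from the outcome before using the IV. What remains is exactly the covariance that is assumed to vanish. The original formula implicitly excludes ties between survival and censoring times; we recover it in that setting and also cover ties by using a left-continuous weight. When censoring has a hazard function, one further identity yields the doubly robust version.

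*Key words and phrases:* Censoring, double robustness, identification, instrumental variable, optimal treatment regimes.

## 1. Introduction

An optimal treatment regime (OTR) assigns treatment from a patient's covariates so as to maximize the mean outcome. Without unmeasured confounding, it can be found by weighted classification (Zhang et al., 2012; Zhao et al., 2012). Two difficulties arise in survival studies with imperfect compliance: the treatment received may depend on unrecorded factors, and the outcome may be censored.

Each difficulty has its own literature. For censoring, Koul et al. (1981) used inverse probability weights, and Robins and Rotnitzky (1992) developed augmented weighting. Rubin and van der Laan (2007) studied the augmented response as a doubly robust transformation, and Zhao et al. (2015) brought both kinds of weighting to OTR. For confounding, Wang and Tchetgen Tchetgen (2018) identified average treatment effects with an instrumental variable (IV), and expressed the bias of the conditional Wald ratio as a covariance. Cui and Tchetgen Tchetgen (2021b) identified the OTR when that covariance is zero, and Cui and Tchetgen Tchetgen (2021a) characterized when the Wald ratio has the correct sign. Xia et al. (2022) treated both difficulties for survival probabilities, assuming independent compliance type. Cui, Guo, Li, Tanser and Xiang (preprint; hereafter CGLTX) treated restricted mean survival under the weaker zero covariance condition.

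The main identification result of CGLTX is their Theorem 1. Its proof removes censoring and then cites Cui and Tchetgen Tchetgen (2021b) for the causal part. In this paper, we prove both parts using only elementary properties of conditional expectation. We keep the assumptions of CGLTX, and make explicit that the criterion must be well defined and finite and that its original form requires the absence of ties. Two choices shorten the argument. We compare two regimes instead of evaluating one, and we apply the IV to a residual instead of the outcome.

Neither device is new in itself. The reduction to a treatment contrast is standard in policy learning (Zhang et al., 2012; Athey and Wager, 2021). The residual is that of g-estimation (Robins, 1994). Wang and Tchetgen Tchetgen (2018) use it in an estimating equation, and Levis et al. (2024, Proposition 1) use it for identification when the effect is constant given the covariates. Our contribution is to combine these devices so that several steps of the existing proofs become unnecessary.

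Section 2 states the assumptions, the main theorem and its doubly robust version. Section 3 compares the argument with existing proofs, and Section 4 records some consequences. Complete proofs follow in the Supplementary Material, which is included below.

## 2. Methodology

### 2.1 Regimes and value function

Let $X$ denote the observed covariates and $U$ the unmeasured confounders. Let $Z\in\{+1,-1\}$ be the IV and $A\in\{+1,-1\}$ the treatment received. Survival times are truncated at the end of the study, so they lie in $[0,h]$. We write $T_{z,a}$ and $T_a$ for the potential survival times. Throughout, the actual survival time is $T=T_A$ (consistency). With censoring time $C\ge 0$, one observes $X$, $Z$, $A$, $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$.

A regime is a measurable map $d$ from covariates to $\{+1,-1\}$, and its value is $V(d)=\mathbb E\{T_{d(X)}\}$. An OTR in a class $\mathcal D$ is a maximizer of $V$ over $\mathcal D$. Define

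$$
\begin{aligned}
\tau(X)&=\mathbb E(T_1-T_{-1}\mid X),\\
\tilde\tau(X,U)&=\mathbb E(T_1-T_{-1}\mid X,U),\\
\delta(X)&=\Pr(A=1\mid Z=1,X)-\Pr(A=1\mid Z=-1,X),\\
\tilde\delta(X,U)&=\Pr(A=1\mid Z=1,X,U)-\Pr(A=1\mid Z=-1,X,U).
\end{aligned}
$$

### 2.2 Identifying OTR with imperfect compliance and right censoring

The following assumptions are those of CGLTX, with their numbering. Their Assumption 1, unconfoundedness given $X$, is not imposed.

**Assumption 2.** *(Latent unconfoundedness)* $T_{z,a}\perp\!\!\!\perp (Z,A)\mid X,U$ for $z,a=\pm1$.

**Assumption 3.** *(IV relevance)* $Z\not\perp\!\!\!\perp A\mid X$.

**Assumption 4.** *(Exclusion restriction)* $T_{z,a}=T_a$ almost surely, for $z,a=\pm1$.

**Assumption 5.** *(IV independence)* $Z\perp\!\!\!\perp U\mid X$.

**Assumption 6.** *(IV positivity)* $0<\Pr(Z=1\mid X)<1$ almost surely.

**Assumption 7.** *(No unmeasured common effect modifier)* $\mathrm{Cov}\{\tilde\delta(X,U),\tilde\tau(X,U)\mid X\}=0$ almost surely.

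**Assumption 8.** *(Independent censoring)* $C\perp\!\!\!\perp (T,U)\mid X,A,Z$.

**Assumption 9.** *(Censoring positivity)* $\Pr(C>h\mid X,A,Z)\ge M_c$ for a constant $M_c>0$.

Let $S_C(t\mid X,A,Z)=\Pr(C>t\mid X,A,Z)$, and let $G(t\mid X,A,Z)=\Pr(C\ge t\mid X,A,Z)$ be its left-continuous version. Define

$$
R=\frac{\Delta Y}{G(Y\mid X,A,Z)},\qquad
W=\frac{ZAR}{\delta(X)\Pr(Z\mid X)},\qquad
J(d)=\mathbb E\left[W\,\mathbb 1\{A=d(X)\}\right].
\tag{2.1}
$$

We call the criterion $J$ *well defined on* $\mathcal D$ if $\delta(X)\neq0$ almost surely and the expectation in (2.1) exists and is finite for every $d\in\mathcal D$.

**Theorem 1.** *Under Assumptions 2–9, for any class $\mathcal D$ on which $J$ is well defined,*

$$
J(d)-J(d')=V(d)-V(d')\qquad\text{for all } d,d'\in\mathcal D.
\tag{2.2}
$$

*Hence $J$ and $V$ have the same maximizers over $\mathcal D$. In particular, if $\Pr(C=T)=0$, then*

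$$
\arg\max_{d\in\mathcal D}\mathbb E\{T_{d(X)}\}
=\arg\max_{d\in\mathcal D}\mathbb E\left[\frac{ZA\Delta Y\,\mathbb 1\{A=d(X)\}}{S_C(Y\mid X,A,Z)\,\delta(X)\Pr(Z\mid X)}\right].
\tag{2.3}
$$

Equation (2.3) is Theorem 1 of CGLTX. The next two remarks explain why the conditions made explicit here lose nothing from that theorem.

**Remark 1.** Well-definedness only requires the objective to be a real-valued function on $\mathcal D$. The condition $\delta(X)\ne0$ is Assumption 3 read within almost every covariate stratum. We do not restrict the sign of $\delta(X)$, and neither $|\delta(X)|$ nor $\Pr(Z\mid X)$ needs to be bounded away from zero.

**Remark 2.** CGLTX exclude ties implicitly, since the calculation preceding their Theorem 1 replaces $\Delta$ by $\mathbb 1(C>T)$. With ties, (2.3) can fail. Let $X$ and $U$ be constant, let $A=Z$ be a fair coin, and take $h=2$, $T_1=1$ and $T_{-1}=3/2$. Let $C$ be independent of $Z$ and uniform on $\{1,3\}$. Assumptions 2–9 hold and $d=-1$ is optimal. Yet the weighted objective in (2.3) equals $2$ at $d=1$ and $3/2$ at $d=-1$. Identity (2.2), which uses $G$, holds with or without ties.

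### 2.3 Doubly robust identification of OTR

In this subsection we suppress the dependence of functions of time on $(X,A,Z)$. As in the doubly robust construction of CGLTX, suppose that censoring has a hazard function, so that $S_C(t)=\exp\{-\int_0^t\lambda_C(s)\,\mathrm ds\}$ on $[0,h]$. Let $m(s)=\mathbb E(T\mid T>s,X,A,Z)$, set to zero when the conditioning event has probability zero.

Consider measurable working models $\tilde m$ and $\tilde\lambda\ge0$, and put $\tilde S(t)=\exp\{-\int_0^t\tilde\lambda(s)\,\mathrm ds\}$. The augmented response is

$$
Q=\frac{\Delta Y+(1-\Delta)\tilde m(Y)}{\tilde S(Y)}-\int_0^Y\frac{\tilde\lambda(s)}{\tilde S(s)}\,\tilde m(s)\,\mathrm ds .
$$

Let $J^{DR}$ be the criterion in (2.1) with $Q$ in place of $R$.

**Theorem 2.** *Under Assumptions 2–9, suppose that censoring has a hazard function on $[0,h]$, that $\tilde m$ is bounded, and that $\tilde S(h)$ is bounded away from zero. If $\tilde\lambda=\lambda_C$ or $\tilde m=m$, then for any class $\mathcal D$ on which $J^{DR}$ is well defined,*

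$$
\arg\max_{d\in\mathcal D}\mathbb E\{T_{d(X)}\}
=\arg\max_{d\in\mathcal D}\mathbb E\left[Q\,\frac{ZA\,\mathbb 1\{A=d(X)\}}{\delta(X)\Pr(Z\mid X)}\right].
$$

Theorem 2 of CGLTX is the case in which both working models are correct. The two bounds then hold automatically, because $0\le m\le h$ and $S_C(h)\ge M_c$.

## 3. A Comparison with Existing Proofs

A fair comparison must count the uncensored theorem that CGLTX cite. We know of two routes to it, both set out in Appendix A of Cui and Tchetgen Tchetgen (2021a).

The first route is that of Cui and Tchetgen Tchetgen (2021b). It evaluates the criterion given $(X,U)$ for each treatment arm and discards a term that does not depend on the regime. This leaves $\mathbb E[\tilde\tau\tilde\delta\,\mathbb 1\{d(X)=1\}/\delta]$.

The second route, the shortest we know, goes through the Wald ratio as in Wang and Tchetgen Tchetgen (2018). It expands the numerator over the four values of $(Z,A)$ and regroups the terms into $\mathbb E(\tilde\tau\tilde\delta\mid X)$. The ratio must then be connected to the weighted criterion on $\mathcal D$.

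To finish either route, one factors $\mathbb E(\tilde\tau\tilde\delta\mid X)$ by Assumption 7, shows that $\mathbb E(\tilde\delta\mid X)=\delta$, and cancels the denominator. The proof in Section S1.1 also obtains the Wald identity, but saves the following steps.

1. **The factorization and the auxiliary identity.** Subtracting $\tau(X)\mathbb 1(A=1)$ from $T$ centers $\tilde\tau$ at the outset, so the calculation ends at the covariance in Assumption 7. No product is factored, and $\mathbb E(\tilde\delta\mid X)=\delta$ is never needed.
2. **The expansion over arms.** The regime enters only in the last line. The criterion is never evaluated, so there are no arm-specific terms to regroup and no remainder to discard.
3. **The split in the censoring step.** Conditioning on $T$ handles survival before and beyond $h$ together, whereas CGLTX treat the two cases separately.

The earlier proofs are also elementary. The gain is a self-contained argument with fewer steps.

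## 4. Discussion

We have given a direct proof of the identification theorems of CGLTX, and it has three immediate consequences. First, in the setting of Theorem 1, a maximizer of $J$ over $\mathcal D$ has value at least that of every other regime in $\mathcal D$. This includes the regime selected from $\mathcal D$ by an intention-to-treat analysis, which is the comparison in Proposition 1 of CGLTX. Second, the proof uses only conditional mean independence from Assumption 2, and only $C\perp\!\!\!\perp T\mid X,A,Z$ from Assumption 8. Third, Assumption 7 enters in a single equality. If it is dropped, the same proof gives (2.2) with the term

$$
\mathbb E\left[\frac{d(X)-d'(X)}{2\,\delta(X)}\,\mathrm{Cov}\{\tilde\delta(X,U),\tilde\tau(X,U)\mid X\}\right]
$$

added to the right-hand side, in agreement with the bias formula of Wang and Tchetgen Tchetgen (2018).

Our results concern population identification. We do not revisit the risk bounds or consistency results of CGLTX for estimated regimes.

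## Supplementary Material

### S1 Proofs

#### S1.1 Proof of Theorem 1

Write $B=\mathbb 1(A=1)$, $\pi=\Pr(Z\mid X)$ and $\mu=\mathbb E(T_{-1}\mid X,U)$, and suppress arguments. By Assumptions 6 and 9 and $\delta\ne0$, every variable below is bounded once $X$ is fixed, so all the conditional expectations exist.

Since $R=T\,\mathbb 1(C\ge T)/G(T)$, Assumption 8 gives $\mathbb E(R\mid T,X,A,Z)=T$. This yields the first identity below. The second follows from $T=BT_1+(1-B)T_{-1}$ and Assumptions 2 and 4:

$$
\mathbb E(R\mid X,A,Z)=\mathbb E(T\mid X,A,Z),\qquad
\mathbb E(T\mid X,U,A,Z)=\mu+\tilde\tau B.
\tag{S1.1}
$$

Given $X$, averaging a variable against $Z/\pi$ gives its mean at $Z=1$ minus its mean at $Z=-1$. By Assumption 5, the same holds given $(X,U)$. Thus

$$
\mathbb E(ZB/\pi\mid X)=\delta,\qquad
\mathbb E(Z/\pi\mid X,U)=0,\qquad
\mathbb E(ZB/\pi\mid X,U)=\tilde\delta .
\tag{S1.2}
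$$

Because $\delta AW=ZR/\pi$, we obtain

$$
\begin{aligned}
\delta\,\{\mathbb E(AW\mid X)-\tau\}
&=\mathbb E\left[\frac Z\pi\,(T-\tau B)\,\Big|\,X\right]\\
&=\mathbb E\left[\frac Z\pi\,\{\mu+(\tilde\tau-\tau)B\}\,\Big|\,X\right]
=\mathbb E\{(\tilde\tau-\tau)\,\tilde\delta\mid X\}=0 .
\end{aligned}
\tag{S1.3}
$$

The first equality uses the first identity in each of (S1.1) and (S1.2). The second uses the rest of (S1.1), and the third uses the rest of (S1.2). The last is Assumption 7, since $\tau=\mathbb E(\tilde\tau\mid X)$. Hence $\mathbb E(AW\mid X)=\tau$.

For $d,d'\in\mathcal D$, put $\eta=\{d(X)-d'(X)\}/2$. Then $\mathbb 1\{A=d(X)\}-\mathbb 1\{A=d'(X)\}=\eta A$ and $T_{d(X)}-T_{d'(X)}=\eta\,(T_1-T_{-1})$. The variable $\eta AW$ is integrable, being the difference of the integrands of $J(d)$ and $J(d')$. Conditioning on $X$ therefore gives

$$
J(d)-J(d')=\mathbb E(\eta AW)=\mathbb E(\eta\tau)=V(d)-V(d'),
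\tag{S1.4}
$$

which is (2.2).

Finally, $G(T)-S_C(T)$ is nonnegative and has mean $\Pr(C=T)$ by Assumption 8. If this probability is zero, then $R=\Delta Y/S_C(Y)$ almost surely, and (2.3) follows. $\square$

#### S1.2 Proof of Theorem 2

The proof of (2.2) uses only that $R$ is bounded and satisfies the first identity in (S1.1). It suffices to check these two properties for $Q$. We do so with an elementary form of the identity of Robins and Rotnitzky (1992).

Condition on $(X,A,Z)$ throughout, so that $C$ and $T$ are independent. Put $e(s)=\{\tilde m(s)-T\}/\tilde S(s)$ for $s<T$, and $e(s)=0$ otherwise. Since $1/\tilde S$ is absolutely continuous with derivative $\tilde\lambda/\tilde S$, we have $T=T/\tilde S(Y)-\int_0^Y T\,\tilde\lambda(s)/\tilde S(s)\,\mathrm ds$. Subtracting this from the definition of $Q$ gives

$$
Q-T=e(C)-\int_0^h \mathbb 1(C>s)\,e(s)\,\tilde\lambda(s)\,\mathrm ds .
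\tag{S1.5}
$$

Both $e$ and $\int_0^h\tilde\lambda(s)\,\mathrm ds=-\log\tilde S(h)$ are bounded. Hence $Q$ is bounded and Fubini's theorem applies.

If $\tilde\lambda=\lambda_C$, condition on $T$. On $[0,h]$, the variable $C$ has density $\lambda_CS_C$ and survival function $S_C$. The two terms on the right of (S1.5) then have the same mean, $\int_0^h e(s)\lambda_C(s)S_C(s)\,\mathrm ds$.

If $\tilde m=m$, condition on $C$. By the definition of $m$, the variable $e(s)$ has mean zero for every $s$, so both terms have mean zero.

In either case $\mathbb E(Q\mid X,A,Z)=\mathbb E(T\mid X,A,Z)$, as required. $\square$
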